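# Triggered Block Coordinate Descent for Global and Personalized Models: The Optimal Number of Rounds to Make Every Device Stationary

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, each edge device trains its own model, and a quadratic penalty ties these models to a global one kept by a network of cloud servers. For smooth nonconvex losses, the convergence theorem of Wu et al. for federated block coordinate descent bounds the stationarity gap of each device by $O(T^{-1/4}+R^{-1/4})$ after $T$ rounds with batch size $R$. Its constants grow with the number $M$ of devices.

We give a triggered variant of the scheme that, under the same or weaker assumptions, bounds the largest gap over all devices by $O((M/T)^{1/2}+(M/RT)^{1/4})$. Under a mild condition on $\log M$ it also achieves $O(T^{-1/3}+(RT)^{-1/5})$, which is free of $M$. We then prove matching lower bounds for randomized algorithms when the penalty is at most a fixed fraction of the smoothness constant. With exact gradients, the optimal number of rounds for accuracy $\varepsilon$ is $\Theta(\min\{M,\varepsilon^{-1}\}\,\varepsilon^{-2})$. At high accuracy, the dependence on the noise, the device availability and the cloud connectivity is also tight up to constants.

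## 1 Introduction

A federated system often has to deliver both a global model and one personalized model per user. A standard formulation of this task is

$$
\min_{x_1,\dots,x_M\in\mathcal X,\ z}\ F(x,z):=\frac1M\sum_{i=1}^M f_i(x_i,z),\qquad f_i(x_i,z):=g_i(x_i)+\frac{\gamma_i}{2}\|x_i-z\|^2. \tag{1}
$$

Here $g_i$ is the loss on device $i$, $x_i$ is its personalized model, $z$ is the global model, and $\mathcal X$ is convex and compact.

Wu et al. [1] studied (1) with nonconvex losses, intermittently available devices, and several cloud servers linked by a time-varying graph. Their main theorem concerns the federated block coordinate descent (FedBCD) scheme. Averaged over $T$ rounds, it bounds:

- the first-order optimality gap of each device by $O(T^{-1/4}+R^{-1/4})$;
- the squared gradient in $z$ by $O(T^{-1/2}+R^{-1/2})$;
- the disagreement between servers by $O(T^{-1/2})$.

This result raises two questions.

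(i) *How fast can one converge with a fixed batch size?* The first two bounds do not vanish unless $R$ grows. Even with exact gradients, they need order $\varepsilon^{-4}$ rounds for accuracy $\varepsilon$.

(ii) *What does it cost to serve every device?* The guarantee in [1] is stated for each device, but its constants grow with $M$. The later analyses [5, 6] control an average over devices, which can leave some users far from stationary. Final local fine-tuning does not settle the matter: on a nonconvex loss it can move the personalized models a long way, after which $z$ is no longer stationary.

### 1.1 Contributions

We answer both questions. Write $L$ for the smoothness constant, $\gamma$ for the largest penalty and $D$ for the diameter of $\mathcal X$.

- We propose FedBCD-T, in which a block is updated only when a test calls for it. It returns a point that is stationary for all devices simultaneously, with exact agreement between servers. It improves all three rates of [1] and has no error floor (Theorem 1 and Corollary 1).
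- The leading cost of serving every device is the factor $\min\{M,\gamma D/\varepsilon\}$. The delay of the cloud network enters additively, and it is not multiplied by this factor or by the noise.
- Both terms are necessary for randomized algorithms (Theorem 2 and Corollary 2).
- The difficulty has a threshold at $\gamma=L$. With exact gradients and many devices, the optimal exponent of $1/\varepsilon$ is $3$ for each fixed ratio $\gamma/L<1$, and at most $2$ for each fixed ratio $\gamma/L>1$ (Remark 3).

The table shows the number of rounds needed for accuracy $\varepsilon$ on every device. It keeps only the dependence on $M$ and $\varepsilon$, and takes $\log^2M=O(1/\varepsilon)$.

| Result | Exact gradients | Noisy gradients, fixed $R$ |
|---|---|---|
| Wu et al. [1] (weaker measure, see Remark 1) | $C(M)\,\varepsilon^{-4}$ | error floor |
| Chen et al. [6] (unconstrained, one server) | $M\varepsilon^{-2}$ | $M^2\varepsilon^{-4}$ |
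| Theorem 1, upper bound | $\min\{M,\varepsilon^{-1}\}\,\varepsilon^{-2}$ | $\min\{M,\varepsilon^{-1}\}\,\varepsilon^{-4}$ |
| Theorem 2, lower bound | $\min\{M,\varepsilon^{-1}\}\,\varepsilon^{-2}$ | $\min\{M,\varepsilon^{-1}\}\,\varepsilon^{-4}$ |

### 1.2 Related Work

The penalty in (1) appears in elastic averaging SGD [2]. For strongly convex losses, Hanzely et al. [3] give lower bounds and optimal methods. The nonconvex analysis of pFedMe [4] takes the penalty large enough to make the local problems strongly convex.

The closest results for general penalties come from partial model personalization. Pillutla et al. [5] analyze simultaneous and alternating updates, and Chen et al. [6] sharpen their rates. With full participation, [6, Theorem 3.11] bounds the mean over devices of the squared gradient by $O(1/T+\sigma/\sqrt T)$. To control the worst device through this bound, the mean must be driven to $\varepsilon^2/M$. This gives the second row of the table.

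For a single shared model on a time-varying network, Huang and Yuan [7] obtain optimal rates, and Song et al. [8] prove linear speedup for gradient tracking. Those problems have no personalized blocks. Problem (1) also resembles an aggregative game. For a class of nonconvex games with $M$ players, Liu et al. [9] compute $O(1/M)$-Nash equilibria in $O(M^3)$ iterations, under a different solution concept. To our knowledge, the factor $\min\{M,\gamma D/\varepsilon\}$ is new for (1), both as an upper bound and as a lower bound.

Several of our tools are borrowed.

- Skipping updates that would achieve little is the idea behind lazy aggregation [10].
- Our test is sequential in the sense of Wald [11]. Checking stationarity with extra samples appears in [12].
- The lower bound uses the randomly rotated chains of Carmon et al. [13], and the technique of Arjevani et al. [14] for hiding the next coordinate behind a rare sample.
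- Splitting a chain between distant nodes follows Scaman et al. [15].

The new ingredients are the rule for freezing the global model, the accounting of the time spent on tests, and a hard instance in which devices unlock one another through the penalty.

## 2 Problem Statement

There are $N$ servers, and each device is attached to one of them. In a round, some devices are activated. An activated device downloads a message from its server, computes the gradients $\nabla h(x;\xi)$ of $R$ fresh independent samples at one point $x$, and uploads a message. The servers then exchange messages along the edges present in that round. All models start at a common point $x^{(0)}\in\mathcal X$.

For personalized models $x=(x_1,\dots,x_M)$ and a global model $z$, define

$$
r_i:=\frac1D\max_{y\in\mathcal X}\langle\nabla_{x_i}f_i(x_i,z),\,x_i-y\rangle,\qquad
r_0:=\Big\|\frac1M\sum_{i=1}^M\gamma_i(z-x_i)\Big\|,\qquad
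r:=\max_{0\le i\le M}r_i. \tag{2}
$$

Thus $Dr_i$ is the Frank–Wolfe gap [16] of device $i$, and $r_0=\|\nabla_zF\|$. We call $(x,z)$ **$\varepsilon$-stationary** if $r\le\varepsilon$. The goal is to reach such a point with every server holding the same $z$.

**Remark 1.** The first inequality of [1, Theorem 1] bounds $\mathbb E\langle\nabla_{x_i}f_i,x_i-y\rangle$ at a uniformly random round, for each fixed $i$ and $y$. A bound on $\mathbb E\,r$ is a stronger guarantee for the returned point, since both maxima are inside the expectation. Our lower bounds concern $r$. We do not claim them for the weaker measure.

## 3 Triggered Federated Block Coordinate Descent

Fix an accuracy $\varepsilon$ and a failure probability $\delta$. Let $p$ be the activation period, $\sigma^2$ the gradient variance and $\Delta$ the initial optimality gap, as specified in Section 4. Let $\tau$ be the number of rounds needed for one aggregation (Section 3.1). Set

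$$
\ell=L+\gamma,\qquad \Lambda=\frac{\ell\Delta}{\varepsilon^2},\qquad b=\max\Big\{1,\Big\lceil\frac{64\sigma^2}{R\varepsilon^2}\Big\rceil\Big\},\qquad K=\max\Big\{1,\Big\lceil\frac{\tau}{pb}\Big\rceil\Big\}.
$$

A *frame* consists of $pb$ rounds, so every device is activated at least $b$ times in it. From its first $b$ activations, device $i$ forms an unbiased estimate $v$ of $\nabla_{x_i}f_i(x_i,z)$ with

$$
\mathbb E\|v-\nabla_{x_i}f_i(x_i,z)\|^2\le\varepsilon^2/64. \tag{3}
$$

It reports its new state at the last of these activations.

**Edge-device update.** A device is either awake or asleep. An awake device spends each frame on one of two actions:

$$
\text{vote: }\ \mathbf 1\Big\{\frac1D\max_{y\in\mathcal X}\langle v,x_i-y\rangle>\frac{3\varepsilon}4\Big\},\qquad\qquad
\text{move: }\ x_i\leftarrow\Pi_{\mathcal X}\Big(x_i-\frac{v}{2\ell}\Big). \tag{4}
$$

A *test* keeps $x_i$ fixed and proceeds through levels $k=1,\dots,k_*$. Level $k$ collects $m_k$ fresh votes, and raises an *alarm* if their mean exceeds $\theta_k$, where

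$$
m_k=18\cdot8^k,\qquad \theta_k=\tfrac23(1-2^{-k}).
$$

The last level $k_*$ is the first $k$ with $m_k\ge72\log(64M\Lambda/\delta)$. If $\sigma=0$, we take $k_*=1$.

An alarm ends the test. The device then makes one move with a fresh estimate and starts a new test. If all levels pass without an alarm, the device falls asleep. The rising thresholds make late alarms unlikely at every point, which keeps logarithms out of the leading term.

**Cloud-server update.** After every $K$ frames, the servers compute $r_0$ and count the awake devices. If $r_0$ is large, they minimize $F$ over $z$. If $r_0$ is small and few devices are awake, they freeze $z$ permanently. Freezing is safe because each remaining device can move a distance of at most $D$.

> **Algorithm 1: FedBCD-T**
>
> Set $x_i=z=x^{(0)}$ and let every device start a test. Repeat the following *epoch*.
>
> 1. The devices run for $K$ frames with the current $z$.
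> 2. The servers aggregate $\sum_i\gamma_ix_i$, $\sum_i\gamma_i$ and the number $a$ of awake devices. The devices pause meanwhile.
> 3. If $z$ is not frozen:
>    - if $r_0>\varepsilon/2$, set $z\leftarrow\sum_i\gamma_ix_i/\sum_i\gamma_i$, wake all devices, have each start a new test, and go to the next epoch;
>    - otherwise, if $a\le M\varepsilon/(2\gamma D)$, freeze $z$.
> 4. If $z$ is frozen and $a=0$, return $(x,z)$.

### 3.1 Communication Protocols for FedBCD-T

- *Synchronous cloud.* The servers act as a single node, so $N=1$ and $\tau=0$.
- *Time-varying cloud.* Each server forwards all partial sums it has received. Suppose the union of the graphs over any $q$ consecutive rounds is strongly connected. Then a partial sum reaches a new server every $q$ rounds until all servers have it, so $\tau=(N-1)q$ suffices. If a message may hold only one partial sum, the servers broadcast in turn and $\tau=N(N-1)q$.

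In both cases all servers apply the same rule to the same data, so their copies of $z$ coincide.

**Remark 2.** Unlike FedBCD, the scheme uses a common round counter and known bounds on $p$, $q$, $\sigma$ and $\Delta$. Its votes require linear optimization over $\mathcal X$. Our rates are for this scheme, and we make no new claim about the iterates of the original one.

## 4 Theoretical Convergence Analysis

We work under three assumptions.

**Assumption 1.** Every device is activated at least once in any $p$ consecutive rounds. The union of the server graphs over any $q$ consecutive rounds is strongly connected.

**Assumption 2.** The set $\mathcal X$ is convex and compact, with diameter $D>0$. Each $\nabla g_i$ is $L$-Lipschitz on $\mathcal X$, and $0<\gamma_i\le\gamma$. The initial value of $F$ exceeds its minimum by at most $\Delta$.

**Assumption 3.** On device $i$, a sample gradient has mean $\nabla g_i$ and variance at most $\sigma^2$.

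All three follow from the assumptions of [1], since compactness provides a finite $\Delta$. We do not need doubly stochastic mixing weights.

**Theorem 1.** *Let Assumptions 1–3 hold, let $0<\varepsilon\le\min\{\ell D,\sqrt{\ell\Delta}\}$, and let $0<\delta\le1/2$. Put $\iota=\log^2(2M\Lambda/\delta)$ if $\sigma>0$ and $\iota=1$ if $\sigma=0$, and define*

$$
\kappa=\min\Big\{M,\ \frac{\gamma D}{\varepsilon}+\iota\Big(1+\frac{\ell D^2}{\Delta}\Big)\Big\}.
$$

*(i) FedBCD-T stops almost surely, with all servers holding the same $z$. Its output is $\varepsilon$-stationary with probability at least $1-\delta$. For an absolute constant $C$, its expected number of rounds is at most*

$$
C\left[p\Big(1+\frac{\sigma^2}{R\varepsilon^2}\Big)\Big(\kappa\,\frac{\ell\Delta}{\varepsilon^2}+\log\frac1\delta\Big)+\tau\Big(1+\frac{\gamma\Delta}{\varepsilon^2}\Big)\right]. \tag{5}
$$

*(ii) If $\sigma=0$, the output is always $\varepsilon$-stationary, and (5) bounds the number of rounds deterministically, without the term $\log(1/\delta)$.*

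Appendix A contains the proof. For comparison with [1], we restate the result for a fixed budget of rounds.

**Corollary 1.** *Under Assumptions 1–3, a restarted version of FedBCD-T uses at most $T$ rounds and returns a point, with exact agreement between servers, such that*

$$
(\mathbb E\,r^2)^{1/2}=O\Big(\Big(\frac MT\Big)^{1/2}+\Big(\frac M{RT}\Big)^{1/4}\Big).
$$

*If $\log^2(2M)\le T^{1/5}$, it also achieves*

$$
(\mathbb E\,r^2)^{1/2}=O\big(T^{-1/3}+(RT)^{-1/5}\big).
$$

*The constants depend only on $p,\tau,L,\gamma,D,\Delta,\sigma$ and a bound $G$ on the norms $\|\nabla g_i\|$ over $\mathcal X$. If $\sigma=0$, the terms with $R$ and the condition on $M$ can be dropped.*

For fixed $M$, the three bounds listed in Section 1 therefore become $O(T^{-1/2}+(RT)^{-1/4})$, $O(T^{-1}+(RT)^{-1/2})$ and $0$.

The lower bound covers all randomized algorithms in the model of Section 2. They may use unlimited computation and messages of any size, and they may know the activation and graph schedules. They may observe sample values as well as sample gradients, at any point within distance $2D$ of $x^{(0)}$. This region includes the extrapolated points used in [1].

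**Theorem 2.** *For each $\chi\in(0,1)$ there is $c>0$ with the following property. Let $0<\gamma\le\chi L$, $\Delta\le LD^2$ and $0<\varepsilon\le c\min\{\gamma D,\Delta/D\}$. Suppose that one of the following holds.*

*(i) We have $\log(2M)\le cL\Delta/\varepsilon^2$ and*

$$
T\le c\,p\,\min\Big\{M,\frac{\gamma D}\varepsilon\Big\}\Big(1+\frac{\sigma^2}{R\varepsilon^2}\Big)\frac{L\Delta}{\varepsilon^2}.
$$

*(ii) We have $M,N\ge2$ and*

$$
T\le c\,(N-1)q\,\frac{\gamma\min\{\Delta,\gamma D^2\}}{\varepsilon^2}.
$$

*Then, in sufficiently high dimension, every $T$-round algorithm has an instance satisfying Assumptions 1–3 on which its output is $\varepsilon$-stationary with probability at most $1/4$. In this instance $\mathcal X$ is a ball, all $\gamma_i$ equal $\gamma$, and the devices sample independently.*

Appendix B contains the proof. The instance for (i) is a relay. A group of devices must follow a long hidden path, at the end of which its models slide in a new direction. If the group is a fraction of order $\varepsilon/(\gamma D)$ of all devices, the slide shifts $z$ by order $\varepsilon/\gamma$. This shift pulls the next group onto its own path. The groups must therefore work one after another.

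**Corollary 2.** *Let $\gamma\le\chi L$ with $\chi<1$, and let $M\ge2$ and $\Delta\le\gamma D^2$. Suppose that $\varepsilon\log^2(2M+LD/\varepsilon)\le c\gamma\Delta/(LD)$ for a small enough $c=c(\chi)$. Then the optimal worst-case expected number of rounds needed to find an $\varepsilon$-stationary point with probability at least $1/2$ is*

$$
\Theta\left(p\,\min\Big\{M,\frac{\gamma D}\varepsilon\Big\}\Big(1+\frac{\sigma^2}{R\varepsilon^2}\Big)\frac{L\Delta}{\varepsilon^2}+(N-1)q\,\frac{\gamma\Delta}{\varepsilon^2}\right),
$$

*with constants depending only on $\chi$. For $N=1$, the condition on $\Delta$ can be relaxed to $\Delta\le LD^2$.*

**Remark 3.** The restriction on $\gamma/L$ in Theorem 2 is needed. Suppose that $\sigma=0$ and $\gamma_i=\gamma\ge\chi L$ for a fixed $\chi>1$. Then $f_i(\cdot,z)$ is strongly convex with condition number at most $(\chi+1)/(\chi-1)$, so the moves (4) converge linearly. By Lemma 1 below, the local suboptimality is at most $2\ell D^2$ after one move, and each further move lowers it by $\Omega(\varepsilon^2/\ell)$. Hence all devices sleep within $O(\log(2\ell D/\varepsilon))$ frames of each change of $z$. By Lemma 3, FedBCD-T then needs only $O\big((p\log(2\ell D/\varepsilon)+\tau)(1+\gamma\Delta/\varepsilon^2)\big)$ rounds, for every $M$.

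## 5 Conclusion

We have shown how to make every personalized model in (1) stationary together with the global model, at a fixed batch size. When the penalty is at most a fixed fraction of the smoothness constant, the optimal cost grows linearly with the number of devices and saturates at about $\gamma D/\varepsilon$ of them. Our bounds do not settle the boundary $\gamma=L$, the lower-order term in $\kappa$, or the network term when $\Delta\gg\gamma D^2$. The constants were not optimized, and the scheme has not been evaluated experimentally.

# Appendix

## A Proof of Theorem 1

**Notation.** Let $W=(\ell D/\varepsilon)^2\ge1$. Let $H=\sum_{k\le k_*}m_k$ be the length of a full test. Then $H=O(\log(2M\Lambda/\delta))$, and $H=O(1)$ if $\sigma=0$.

A *phase* is a maximal run of epochs whose frames use the same $z$. A test or move is *high* if $r_i>\varepsilon/2$ at its starting point, and *low* otherwise.

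Each frame uses a fixed number of fresh samples, so the evolution from frame to frame does not depend on the activation schedule. We give each test its own supply of samples when it starts. Its outcome is then defined even if a change of $z$ interrupts it. The *weight* of a test is its uninterrupted length plus one if its outcome is an alarm, and zero otherwise.

### A.1 Preliminary Facts

**Fact 1.** *The votes of a test are independent Bernoulli variables with a common mean $\pi$. If $r_i\le\varepsilon/2$ then $\pi\le1/4$, and if $r_i>\varepsilon$ then $\pi\ge3/4$.*

*Proof.* The statistic in (4) differs from $r_i$ by at most $\|v-\nabla_{x_i}f_i\|$. By (3) and Chebyshev's inequality, this error is at least $\varepsilon/4$ with probability at most $1/4$. ∎

**Fact 2.** *Conditionally on the history at its start, a test satisfies the following.*

*(a) If it is low, it raises an alarm with probability at most $1/2$.*

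*(b) If $r_i>\varepsilon$, it raises no alarm with probability at most $\delta/(64M\Lambda)$. This probability is zero if $\sigma=0$.*

*(c) Its expected weight is at most $600$.*

*Proof.* All thresholds lie in $[1/3,2/3]$. In cases (a) and (b), Fact 1 and Hoeffding's inequality show that level $k$ errs with probability at most $e^{-m_k/72}$. Summing over $k$ gives (a), and taking $k=k_*$ gives (b). If $\sigma=0$, the votes are exact.

For (c), let $k\ge2$. The test can end with an alarm at level $k$ only if the mean at level $k-1$ is at most $\theta_{k-1}$ and the mean at level $k$ exceeds $\theta_k$. Since $\theta_k-\theta_{k-1}=\frac23 2^{-k}$, either $\pi\ge\theta_{k-1}+2^{-k}/3$ or $\pi\le\theta_k-2^{-k}/3$. In both cases Hoeffding's inequality bounds the probability by

$$
\exp(-2m_{k-1}4^{-k}/9)=\exp(-2^{k-1}).
$$

An alarm at level $k$ has weight at most $21\cdot8^k$. The expected weight is therefore at most $168+\sum_{k\ge2}21\cdot8^k\exp(-2^{k-1})<600$. ∎

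### A.2 One-Step Progress on the Devices and in the Cloud

**Lemma 1.** *Write $f=f_i(\cdot,z)$. A move from $x$ to $x^+$ satisfies*

$$
\mathbb Ef(x^+)-f(x)\le\frac{\varepsilon^2}{128\ell}-\frac{\varepsilon^2}{16\ell}\mathbf 1\{\text{the move is high}\},\qquad\quad
\mathbb Ef(x^+)-\min_{\mathcal X}f\le2\ell D^2.
$$

*Proof.* Let $e=v-\nabla f(x)$. The function $f$ is $\ell$-smooth, so Young's inequality gives

$$
f(x^+)\le f(x)+\langle v,x^+-x\rangle+\ell\|x^+-x\|^2+\frac{\|e\|^2}{2\ell}.
$$

The point $x^+$ minimizes $\langle v,y-x\rangle+\ell\|y-x\|^2$ over $y\in\mathcal X$. Hence, by (3), every fixed $y\in\mathcal X$ satisfies

$$
\mathbb Ef(x^+)\le f(x)+\langle\nabla f(x),y-x\rangle+\ell\|y-x\|^2+\frac{\varepsilon^2}{128\ell}. \tag{6}
$$

For a low move, take $y=x$. For a high move, take $y=x+\frac{\varepsilon}{4\ell D}(\hat y-x)$, where $\hat y$ attains the maximum in (2). The two middle terms of (6) then sum to at most $-\varepsilon^2/(8\ell)+\varepsilon^2/(16\ell)$. This proves the first claim.

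For the second claim, let $y$ minimize $f$. Then use $f(x)+\langle\nabla f(x),y-x\rangle\le f(y)+\ell D^2/2$ and $\varepsilon\le\ell D$. ∎

**Lemma 2.** *Each change of $z$ lowers $F$ by at least $\varepsilon^2/(8\gamma)$.*

*Proof.* The function $F(x,\cdot)$ is quadratic with Hessian $\bar\gamma I$, where $\bar\gamma=\frac1M\sum_i\gamma_i\le\gamma$. Minimizing it gains $r_0^2/(2\bar\gamma)$, and $r_0>\varepsilon/2$. ∎

### A.3 Proof of Theorem 1

We need two counting lemmas, which are proved in Sections A.4 and A.5.

**Lemma 3.** *Let $n_{\rm ph}$ be the number of phases and $n_{\rm test}$ the number of tests started by all devices. Then*

$$
\mathbb E\,n_{\rm ph}\le1+9\gamma\Delta/\varepsilon^2\le10\Lambda,\qquad \mathbb E\,n_{\rm test}\le64M\Lambda.
$$

**Lemma 4.** *Let $Y_i$ be the number of tests that device $i$ starts after $z$ is frozen. Then $\mathbb E\max_iY_i=O(W\log 2M)$. If $\sigma=0$, then $\max_iY_i=O(W)$.*

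**Time spent awake.** Let $U_{i,\phi}$ be the total weight of the tests that device $i$ starts in phase $\phi$. Put $U_\phi=\sum_iU_{i,\phi}$ and $U=\sum_\phi U_\phi$. Whether a test starts is decided before its samples are drawn. Fact 2(c) and Lemma 3 therefore give

$$
\mathbb EU\le600\,\mathbb E\,n_{\rm test}=O(M\Lambda). \tag{7}
$$

Within a phase, a device alternates between tests and moves, and a test without an alarm can only come last. Counting frames from the start of the phase, we obtain

$$
\text{device $i$ moves in frame }t\ \Rightarrow\ t\le U_{i,\phi},\qquad
\text{device $i$ is awake after frame }t\ \Rightarrow\ t\le U_{i,\phi}+H. \tag{8}
$$

Once all devices sleep, the next aggregation ends the phase or the algorithm. Since $U$ and $n_{\rm ph}$ are finite almost surely, the algorithm stops almost surely.

**Correctness.** When $z$ is frozen, $r_0\le\varepsilon/2$. Afterwards at most $M\varepsilon/(2\gamma D)$ devices move, and each is displaced by at most $D$. So $r_0\le\varepsilon$ at the output.

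Every device ends asleep, having passed a full test at its final pair $(x_i,z)$. By Fact 2(b), the probability that any test with $r_i>\varepsilon$ is passed is at most $\mathbb E\,n_{\rm test}\cdot\delta/(64M\Lambda)\le\delta$.

**First bound on the number of frames.** Consider a phase $\phi$ with $e\ge2$ epochs.

If it is not the last phase, then $r_0\le\varepsilon/2$ at aggregation $e-1$ and $r_0>\varepsilon/2$ at aggregation $e$. Some device therefore moved in epoch $e$, and (8) gives $(e-1)K\le U_\phi$.

If it is the last phase, some device was awake at aggregation $e-1$, since otherwise the algorithm would have stopped there. Then (8) gives $(e-1)K\le U_\phi+H$.

Both inequalities are trivial for $e=1$. Hence there are at most $U+Kn_{\rm ph}+H$ frames. By (7), their expected number is

$$
O\big(M\Lambda+\log(1/\delta)+K\,\mathbb E\,n_{\rm ph}\big). \tag{9}
$$

**Second bound on the number of frames.** In phase $\phi$, let $e$ be the epoch whose aggregation changes or freezes $z$. If $e\ge2$, more than $M\varepsilon/(2\gamma D)$ devices were awake at aggregation $e-1$. By (8), each of them has $U_{i,\phi}\ge(e-1)K-H$. Therefore, for every $e\ge1$,

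$$
eK\le\frac{2\gamma D}{M\varepsilon}\,U_\phi+H+K.
$$

After the freeze, the algorithm stops within $(H+1)(1+\max_iY_i)+K$ frames. Sum over the phases and apply (7) and Lemmas 3 and 4. The expected number of frames is

$$
O\Big(\frac{\gamma D}\varepsilon\Lambda+\iota\,(\Lambda+W)+K\,\mathbb E\,n_{\rm ph}\Big). \tag{10}
$$

**From frames to rounds.** Since $W=\Lambda\ell D^2/\Delta$, the smaller of (9) and (10) is $O(\kappa\Lambda+\log(1/\delta)+K\,\mathbb E\,n_{\rm ph})$.

An epoch takes $Kpb+\tau\le2Kpb$ rounds, so the number of rounds is at most $2pb$ times the number of frames. We also have $Kpb\le\tau+pb$ and $\kappa\ge1$. Lemma 3 now gives (5).

If $\sigma=0$, the run is deterministic, $H=O(1)$, and no test with $r_i>\varepsilon$ is passed. This gives part (ii). ∎

### A.4 Proof of Lemma 3

Stop the run after a fixed number of epochs, so that all counts are bounded. Our bounds will not depend on this number, so monotone convergence extends them to the whole run.

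Let $n_{\rm hi}$ and $n_{\rm lo}$ count the high and low moves. A test starts only at the beginning of a phase or after a move, so

$$
n_{\rm test}\le n_{\rm hi}+n_{\rm lo}+Mn_{\rm ph}.
$$

Each low move follows an alarm in a low test. By Fact 2(a), $\mathbb E\,n_{\rm lo}\le\frac12\mathbb E\,n_{\rm test}$. Consequently

$$
\mathbb E\,n_{\rm lo}\le\mathbb E\,n_{\rm hi}+M\,\mathbb E\,n_{\rm ph},\qquad
\mathbb E\,n_{\rm test}\le2\big(\mathbb E\,n_{\rm hi}+M\,\mathbb E\,n_{\rm ph}\big). \tag{11}
$$

Each move is decided before its samples are drawn, so we may sum Lemmas 1 and 2 along the run. With (11), this gives

$$
\begin{aligned}
M\Delta&\ge\frac{\varepsilon^2}{16\ell}\mathbb E\,n_{\rm hi}-\frac{\varepsilon^2}{128\ell}\mathbb E(n_{\rm hi}+n_{\rm lo})+\frac{M\varepsilon^2}{8\gamma}(\mathbb E\,n_{\rm ph}-1)\\
&\ge\frac{3\varepsilon^2}{64\ell}\mathbb E\,n_{\rm hi}-\frac{M\varepsilon^2}{128\ell}\mathbb E\,n_{\rm ph}+\frac{M\varepsilon^2}{8\gamma}(\mathbb E\,n_{\rm ph}-1).
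\end{aligned} \tag{12}
$$

Using $\gamma\le\ell$ and $\varepsilon^2/\ell\le\Delta$, we get

$$
\frac{129}{128}M\Delta\ge\frac{3\varepsilon^2}{64\ell}\mathbb E\,n_{\rm hi}+\frac{15M\varepsilon^2}{128\gamma}(\mathbb E\,n_{\rm ph}-1).
$$

Hence $\mathbb E\,n_{\rm hi}\le22M\Lambda$ and $\mathbb E\,n_{\rm ph}\le1+9\gamma\Delta/\varepsilon^2\le10\Lambda$. Substituting into (11) gives $\mathbb E\,n_{\rm test}\le64M\Lambda$. ∎

### A.5 Proof of Lemma 4

Fix $z$, and let one device start a test at an arbitrary point. If that test raises an alarm, Lemma 1 shows that the expected suboptimality after the move is at most $2\ell D^2$.

From then on, the derivation of (11) and (12) applies to this single device and a single phase. It gives

$$
2\ell D^2\ge\frac{3\varepsilon^2}{64\ell}\mathbb E\,n_{\rm hi}-\frac{\varepsilon^2}{128\ell},
$$

so $\mathbb E\,n_{\rm hi}\le43W$. From any starting point, the expected total number of tests is therefore at most $1+2(43W+1)\le89W$. For $\sigma=0$ this bound is deterministic.

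The starting points of successive tests form a Markov chain. Applying Markov's inequality repeatedly gives $\Pr(Y_i>k\lceil178W\rceil)\le2^{-k}$. Thus

$$
\mathbb E\max_iY_i\le\lceil178W\rceil\sum_{k\ge0}\min\{1,M2^{-k}\}=O(W\log2M).\qquad∎
$$

### A.6 Proof of Corollary 1

Let $\bar\varepsilon=\min\{1/2,\ell D,\sqrt{\ell\Delta}\}$. For $\varepsilon\le\bar\varepsilon$ and $\delta=\varepsilon^2$, the bound (5) is at most

$$
\bar T(\varepsilon)=C'\min\{M,\ \varepsilon^{-1}+\log^2(2M)\}\ \varepsilon^{-2}\Big(1+\frac1{R\varepsilon^2}\Big),
$$

where $C'$ depends only on the listed parameters. Note that $\bar T(2\varepsilon)\le\bar T(\varepsilon)/4$.

Run the algorithm afresh with accuracies $\varepsilon_k=2^k\varepsilon$ for $k=0,1,\dots$, as long as $\varepsilon_k\le\bar\varepsilon$. Abort run $k$ if it needs more than $8\bar T(\varepsilon_k)$ rounds. Return the output of the first run that finishes, or the initial point if none does. This uses at most $11\bar T(\varepsilon)$ rounds.

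By Markov's inequality, index $k$ is reached with probability at most $8^{-k}$. Since $z\in\mathcal X$ throughout, we always have $r\le G+\gamma D$. Given that it starts, run $k$ thus contributes at most $\varepsilon_k^2(1+(G+\gamma D)^2)$ to $\mathbb E\,r^2$. The fallback occurs at an index with $\varepsilon_k>\bar\varepsilon$, so its conditional contribution is also $O(\varepsilon_k^2)$. Hence

$$
\mathbb E\,r^2=O\Big(\sum_k8^{-k}4^k\varepsilon^2\Big)=O(\varepsilon^2).
$$

Finally, $11\bar T(\varepsilon)\le T$ holds when $\varepsilon$ is a large enough multiple of either rate in the corollary. For the second rate we use $\log^2(2M)\le T^{1/5}$. If $\sigma=0$, then $\bar T$ needs neither $\log^2(2M)$ nor $1/(R\varepsilon^2)$. ∎

## B Proof of Theorem 2

Constants in this appendix depend only on $\chi$.

### B.1 The Hard Instances

Let $\mathcal X$ be the ball of radius $D/2$ around $x^{(0)}=0$. The construction takes positive integers $J,m,n,S$ and groups $I_1,\dots,I_J$ of $m$ devices each, with consecutive groups disjoint. For a constant $\beta\ge12$ to be chosen, set

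$$
\eta=4\varepsilon,\qquad\rho=\frac\eta L,\qquad\lambda=\beta\rho,\qquad\mu=\gamma+\frac L2,\qquad\alpha=\frac mM,\qquad d=\frac{3L\lambda}{\gamma\alpha}.
$$

Note that $L/2\le\mu\le3L/2$ and $d\ge3\lambda$.

**Chains.** Take an orthonormal family $\mathcal U$ of *hidden vectors*. It consists of $u_1,\dots,u_J$ and of $n-1$ private vectors for each pair $(i,j)$ with $i\in I_j$. The *chain* of such a pair is

$$
v_0=u_{j-1},\qquad v_1,\dots,v_{n-1}\ \text{(its private vectors)},\qquad v_n=u_j.
$$

We say that this chain belongs to *stage* $j$, and that device $i$ *owns* $v_1,\dots,v_n$. Write $t_k=\langle v_k,x\rangle$. For $j=1$ there is no $v_0$, and we set $t_0=\lambda$. Let $a_k=\lambda$ for $k<n$ and $a_n=d$. Different chains of the same device share no vector.

**Losses.** Fix nondecreasing $C^2$ functions $\Psi,\Phi\ge0$ that are bounded together with their first two derivatives. We require that $\Psi=0$ on $(-\infty,1/2]$, $\Psi=1$ on $[1,\infty)$, and $\Phi'=1$ on $[-1,1]$. Define

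$$
\Omega_a(t)=\int_0^t\Big[\mu\min\{(s-\rho)_+,a\}+8\eta\,\Psi(s/\lambda)\Big]ds,\qquad
E_k(x)=8\eta\lambda\,\Psi(t_{k-1}/\lambda)\,\Phi(t_k/\lambda),
$$

$$
P_i(x)=\sum_{\text{chains of }i}\ \sum_{k=1}^n\big[\Omega_{a_k}(t_k)+E_k(x)\big],\qquad g_i(x)=\frac L4\|x\|^2-P_i(x).
$$

The function $P_i$ is nonnegative and is nondecreasing along every hidden vector. Moreover,

$$
\nabla_{x_i}f_i(x_i,z)=\mu x_i-\nabla P_i(x_i)-\gamma z. \tag{13}
$$

**Samples.** Adapting [14], define

$$
\Gamma_k(x)=\Big(1-16\sum_{l=k}^n\big(t_l/\lambda-\tfrac14\big)_+^2\Big)_+^2,\qquad
Q_i=\sum_{\text{chains of }i}\ \sum_{k=1}^nE_k\Gamma_k.
$$

Device $i$ holds $S$ data points, sampled uniformly. One is *informative* and has label $\xi=1$, and the others have $\xi=0$. The loss of a sample is

$$
h_i(x;\xi)=g_i(x)+(1-S\xi)\,Q_i(x).
$$

Its mean is $g_i$. For $S=1$ it equals $g_i$.

### B.2 Preliminary Facts

**Fact 3.** *If device $i$ has at most one chain, its sample gradient has variance at most $C_0(S-1)\varepsilon^2$ for a constant $C_0$.*

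*Proof.* The gradient of $E_k\Gamma_k$ vanishes unless $t_{k-1}>\lambda/2$ and $t_l<\lambda/2$ for all $l\ge k$. At most one $k$ meets these conditions. We have $|E_k|=O(\eta\lambda)$, $\|\nabla E_k\|=O(\eta)$, $0\le\Gamma_k\le1$ and $\|\nabla\Gamma_k\|\le16/\lambda$. Hence $\|\nabla Q_i\|=O(\eta)$. Finally, $\mathbb E(1-S\xi)^2=S-1$. ∎

**Fact 4.** *Consider the contribution of one chain to $h_i(\cdot\,;\xi)$, on the region where $|t_l|<\rho$ for all $l\ge k$.*

*(a) If $k=0$, the contribution is zero.*

*(b) If $k\ge1$, it does not depend on $t_{k+1},\dots,t_n$. If also $\xi=0$, it does not depend on $t_k$.*

*Proof.* Since $\rho<\lambda/4$, on this region $\Omega_{a_l}(t_l)=0$ for $l\ge\max\{k,1\}$, and $E_l=0$ for $l>k$. This proves (a). No $\Gamma_l$ depends on $t_k,\dots,t_n$ there, and $\Gamma_k=1$. The only remaining term that involves these coordinates is $-E_k+(1-S\xi)E_k=-S\xi E_k$, which proves (b). ∎

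### B.3 Proof of Theorem 2

Let $J_0$ be the largest number of chains of one device. For a small constant $c_1$, we will impose

$$
J_0\,(n\eta^2+L^2d^2)\le c_1L^2D^2. \tag{14}
$$

The next three lemmas are proved in Sections B.4–B.6.

**Lemma 5.** *For a large enough constant $\beta$, every $g_i$ is $L$-smooth on the whole space. The initial optimality gap is $O(J\alpha n\varepsilon^2/L+J\varepsilon^2/\gamma)$.*

**Lemma 6.** *Under (14), every $\varepsilon$-stationary point satisfies $\langle u_J,x_i\rangle>\lambda$ for all $i\in I_J$.*

Draw $\mathcal U$ uniformly at random. Condition on the algorithm's random seed and on all sample labels, which are independent of $\mathcal U$.

A *disclosure schedule* arranges the queries into steps $s=1,2,\dots$, so that each query depends only on answers from earlier steps. It also specifies sets $\emptyset=\mathcal K_0\subseteq\mathcal K_1\subseteq\cdots$ of *disclosed* hidden vectors, whose indices do not depend on $\mathcal U$. These sets must have the following property. If a query $x$ in step $s$ has $|\langle v,x\rangle|<\rho$ for all hidden $v\notin\mathcal K_{s-1}$, then its answer is unchanged when all hidden vectors outside $\mathcal K_s$ are replaced by zero.

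**Lemma 7.** *Suppose that (14) holds, that some disclosure schedule never discloses $u_J$, and that the dimension is large enough. Then the output is $\varepsilon$-stationary with conditional probability at most $1/8$.*

It suffices to bound the success probability by $1/4$ for random $\mathcal U$, because the same bound then holds for some fixed $\mathcal U$. In both parts below, the constant $c$ of the theorem is chosen last.

**Part (i).** Use pairwise disjoint groups, so that $J_0=1$. For a large constant $C_1$ and a small constant $c_2$, set

$$
m=\Big\lceil\frac{C_1M\varepsilon}{\gamma D}\Big\rceil,\qquad J=\Big\lfloor\frac Mm\Big\rfloor,\qquad n=\Big\lfloor\frac{c_2L\Delta}{\varepsilon^2}\Big\rfloor,\qquad S=1+\Big\lfloor\frac{\sigma^2}{C_0\varepsilon^2}\Big\rfloor.
$$

For small $c$ we have $m\le M$ and $n\ge\log_2(8M)$. Also

$$
\frac14\min\Big\{M,\frac{\gamma D}{C_1\varepsilon}\Big\}\le J\le\frac1\alpha\le\frac{\gamma D}{C_1\varepsilon}. \tag{15}
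$$

We have $d\le12\beta D/C_1$ and $n\eta^2\le16c_2L^2D^2$, so (14) holds. By Lemma 5 and (15), the initial gap is $O(c_2\Delta+\varepsilon D)$, which is at most $\Delta$. Fact 3 gives Assumption 3.

Activate all devices exactly in the rounds divisible by $p$, and let each such round be a step. The *current* stage is the first $j$ for which $u_j$ is undisclosed at the start of the step. We disclose vectors by two rules.

- For each device of the current group whose batch contains an informative sample, disclose the first undisclosed vector of its chain.
- When $u_j$ is disclosed, disclose all other vectors of stage $j$ as well.

Chains of earlier stages are fully disclosed. Fact 4(b) covers the current stage, and Fact 4(a) covers later stages. So these rules define a disclosure schedule.

A stage ends only after one of its devices has received $n$ informative batches during that stage. This takes at least $n$ steps. A batch is informative with probability at most $R/S$. So a given device succeeds within $k=\lfloor nS/(6R)\rfloor$ steps with probability at most

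$$
\binom kn\Big(\frac RS\Big)^n\le\Big(\frac{\mathrm ekR}{nS}\Big)^n\le2^{-n}.
$$

Except with probability $M2^{-n}\le1/8$, the vector $u_J$ is therefore not disclosed before round $pJn\max\{1,S/(6R)\}$. By (15) and the choices of $n$ and $S$, this number exceeds $T$ when $c$ is small. Lemma 7 bounds the success probability by $1/8+1/8$.

**Part (ii).** Take $n=S=1$ and $m=\lfloor M/2\rfloor$, and let two disjoint groups alternate as $I_1,I_2,\dots$. For a small constant $c_3$, set

$$
J=\big\lfloor c_3\gamma\min\{\Delta,\gamma D^2\}/\varepsilon^2\big\rfloor.
$$

For small $c$ we have $J\ge2$. Since $\alpha\ge1/3$, we have $d=O(\varepsilon/\gamma)$. The left side of (14) is then $O(JL^2\varepsilon^2/\gamma^2)=O(c_3L^2D^2)$, so (14) holds. The initial gap is $O(J\varepsilon^2/\gamma)$, which is at most $\Delta$.

Arrange the servers on a path whose edges are present only in rounds divisible by $q$. Attach the two groups to its two ends, and attach any remaining device to either end. Divide time into blocks of $(N-1)q$ rounds. No answer obtained at one end can affect a query at the other end within the same block.

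In block $j$, list first the queries at the end that does not hold $I_j$, and then those at the end that does. Keep the order of time at each end. Disclose $u_j$ at the first step of the second list.

Queries in the first list involve only fully disclosed chains and chains covered by Fact 4(a). In the second list, the chains of stage $j$ are fully disclosed as well. This is therefore a disclosure schedule. It leaves $u_J$ undisclosed for $(J-1)(N-1)q$ rounds, which is at least $T$ when $c$ is small. Lemma 7 completes the proof. ∎

### B.4 Proof of Lemma 5

**Smoothness.** Extend $\mathcal U$ to an orthonormal basis. Combine $\frac L4\|x\|^2$ with the terms of $g_i$ that come from $\mu\min\{(s-\rho)_+,a\}$. The result is separable in this basis. Each of its partial derivatives is continuous and piecewise linear, with slopes $L/2$ or $L/2-\mu=-\gamma$. So this part is $\max\{1/2,\chi\}L$-smooth.

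The rest of $g_i$ has a Hessian that is tridiagonal along each chain, with entries of size $O(\eta/\lambda)=O(L/\beta)$. For large $\beta$, the sum of the two parts is $L$-smooth.

**Initial gap.** We have $F(0,0)\le0$. With $\bar x=\frac1M\sum_ix_i$, minimizing over $z$ gives

$$
F(x,z)\ge\frac1M\sum_i\Big[\frac\mu2\|x_i\|^2-P_i(x_i)\Big]-\frac\gamma2\|\bar x\|^2.
$$

The $Jmn$ terms $E_k$ lower the right side by $O(J\alpha n\eta^2/L)$ in total. The remaining expression separates over the basis. Directions outside $\mathcal U$ contribute a nonnegative amount, because $\mu\ge\gamma$.

Fix a hidden vector $v$. Let $\alpha_v$ be the fraction of devices that own it, and let $a$ be its parameter $a_k$. Write $\langle v,x_i\rangle=s_i+w_i$. For owners, $s_i$ is the projection of $\langle v,x_i\rangle$ onto $[0,a]$, and for other devices $s_i=0$. We use the identity

$$
\frac\mu2t^2-\mu\int_0^t\min\{s_+,a\}\,ds=\frac\mu2\operatorname{dist}(t,[0,a])^2.
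$$

It shows that an owner's term is at least $\frac\mu2w_i^2-8\eta(a+|w_i|)$. Any other device's term equals $\frac\mu2w_i^2$. By Young's and Jensen's inequalities,

$$
\langle v,\bar x\rangle^2\le5\alpha_v^2a^2+\frac5{4M}\sum_iw_i^2.
$$

Now $\mu/2-5\gamma/8\ge L/8$, and $Lw^2/8-8\eta|w|\ge-128\eta^2/L$ for all $w$. So the direction $v$ contributes at least

$$
-\alpha_v\big(8\eta a+128\eta^2/L\big)-\tfrac52\gamma\alpha_v^2a^2.
$$

There are at most $Jmn$ private vectors. Each has $\alpha_v=1/M$ and $a=\lambda$, and contributes $-O(\eta^2/(LM))$. Each $u_j$ has $\alpha_va=3\beta\eta/\gamma$ and contributes $-O(\eta^2/\gamma)$. Summing these contributions proves the claim. ∎

### B.5 Proof of Lemma 6

The derivative of $P_i$ along a vector of one of its chains is $O(\eta)$, except along $v_n$, where it is $O(Ld)$. For small $c_1$, condition (14) thus gives $\|\nabla P_i\|\le LD/32$ everywhere, and $\varepsilon<LD/64$.

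Let $(x,z)$ be $\varepsilon$-stationary and write $\nabla_i$ for the gradient (13). Then $\gamma\|z-\bar x\|\le\varepsilon$, and

$$
Dr_i=\langle\nabla_i,x_i\rangle+\frac D2\|\nabla_i\|\le\varepsilon D. \tag{16}
$$

**The gradients are small.** Choose $i$ with the largest norm $\varrho=\|x_i\|$. Since $\|\bar x\|\le\varrho$, equation (13) gives

$$
\langle\nabla_i,x_i\rangle\ge\varrho\,(L\varrho/2-LD/32-\varepsilon).
$$

If $\varrho\ge D/4$, the right side is at least $LD^2/64>\varepsilon D$, which contradicts (16). So all models have norm below $D/4$. Then (16) gives $\|\nabla_i\|\le4\varepsilon=\eta$ for every $i$. Therefore

$$
\mu x_i=\nabla P_i(x_i)+\gamma\bar x+e_i,\qquad\|e_i\|\le2\eta. \tag{17}
$$

Let $v$ be a hidden vector. Average (17) over $i$ and use $\partial_vP_i\ge0$. This gives $\frac L2\langle v,\bar x\rangle\ge-2\eta$, and hence $\gamma\langle v,\bar x\rangle\ge-4\eta$. Substituting back into (17), every device satisfies

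$$
\mu\langle v,x_i\rangle\ge\partial_vP_i(x_i)-6\eta,\qquad\text{and so}\qquad\langle v,x_i\rangle\ge-12\rho\ge-\lambda. \tag{18}
$$

**Progress along a chain.** Suppose that $t_{k-1}\ge\lambda$ in a chain of device $i$, evaluated at $x_i$. We claim that $t_k>a_k$. Otherwise $-\lambda\le t_k\le a_k$, and

$$
\partial_{v_k}P_i(x_i)\ge\mu(t_k-\rho)+8\eta\big[\Psi(t_k/\lambda)+\Phi'(t_k/\lambda)\big]\ge\mu t_k-\tfrac32\eta+8\eta.
$$

Here the bracket is at least $1$, because $\Phi'=1$ on $[-1,1]$ and $\Psi=1$ on $[1,\infty)$. This contradicts (18). Since every $a_k\ge\lambda$, induction on $k$ shows that $t_0\ge\lambda$ implies $t_n>d$.

**Passing to the next group.** Suppose that $\langle u_j,x_i\rangle>d$ for all $i\in I_j$. By (18), $\langle u_j,\bar x\rangle\ge\alpha d-\lambda$. By (17), every device $i'$ then satisfies

$$
\mu\langle u_j,x_{i'}\rangle\ge\gamma\alpha d-\gamma\lambda-2\eta\ge\big(3-1-\tfrac16\big)L\lambda\ge\mu\lambda.
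$$

So all chains of stage $j+1$ have $t_0\ge\lambda$. The chains of stage $1$ have $t_0=\lambda$ by definition, and induction on $j$ proves the lemma. ∎

### B.6 Proof of Lemma 7

Consider an auxiliary run in which the answers in step $s$ are computed with all hidden vectors outside $\mathcal K_s$ replaced by zero. Treat the output models as the queries of one final step. In this run, a query $x$ in step $s$ is a function of the vectors in $\mathcal K_{s-1}$.

Let $\nu$ be the ambient dimension. Given the vectors in $\mathcal K_{s-1}$, any other hidden vector $v$ is uniform on the unit sphere of a subspace of dimension at least $\nu-|\mathcal U|$. Since $\|x\|\le2D$, Markov's inequality gives

$$
\Pr\big(|\langle v,x\rangle|\ge\rho\big)\le\frac{4D^2}{\rho^2(\nu-|\mathcal U|)}.
$$

There are at most $M(T+1)|\mathcal U|$ such pairs $(x,v)$. For large $\nu$, with probability at least $7/8$, all of them satisfy $|\langle v,x\rangle|<\rho$.

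On this event, the defining property of the schedule and induction on $s$ show that the true run coincides with the auxiliary run. Its output then has $|\langle u_J,x_i\rangle|<\rho<\lambda$ for all $i$. By Lemma 6, it is not $\varepsilon$-stationary. ∎

### B.7 Proof of Corollary 2

The hypotheses imply $\varepsilon\le c\min\{\gamma D,\Delta/D\}$ and $\log(2M)\le cL\Delta/\varepsilon^2$. In particular, $\varepsilon^2\le\gamma\Delta$.

For the upper bound, apply Theorem 1 with $\delta=1/2$ and $\tau=(N-1)q$. We have $\ell\le2L$ and $\Lambda\le2(LD/\varepsilon)^2$, so $\iota=O(\log^2(2M+LD/\varepsilon))$. The hypothesis on $\varepsilon$ then gives $\iota(1+\ell D^2/\Delta)=O(\gamma D/\varepsilon)$, and (5) reduces to the stated expression.

For the lower bound, take an algorithm with worst-case expected cost $T'$ and success probability at least $1/2$. If it is cut off after $5T'$ rounds, it still succeeds with probability at least $3/10>1/4$. So $5T'$ exceeds each applicable threshold in Theorem 2, and hence exceeds half their sum. ∎
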